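# A critical rank for noisy low-rank tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics predicts that a low-rank tensor can be decomposed efficiently at a constant noise level when the priors of its factors have nonzero means. We ask how large the rank can grow before this easy regime ends. We consider tensors of any fixed order $p\ge3$ with dimensions proportional to $N$, factors drawn independently from known sub-Gaussian priors, Gaussian noise of variance $\Delta$, and rank $N^\nu$ with $0<\nu\le1$. We find two explicit thresholds, $\Delta_c$ and $\nu_c$. When $\Delta<\Delta_c$ and $\nu<\nu_c$, a polynomial-time algorithm recovers every factor with nonvanishing overlap. When $\Delta>\Delta_c$ or $\nu>\nu_c$, all polynomials of degree $N^\delta$, for some $\delta>0$, have vanishing correlation with the centered signal. The threshold $\Delta_c$ is positive exactly when at most two modes have zero mean. The critical rank is $N^{2/3}$ for every order, shape and prior, with one exception: it is $N^{1/2}$ when exactly two modes have zero mean and both have zero third moment.

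## 1 Introduction

A tensor decomposition is useful because its components can be interpreted one at a time. A low-rank matrix determines its factors only up to a change of basis, whereas a tensor of higher order can single them out. A theory of the method should therefore say how many components can be separated from noisy data in reasonable time.

For one component the picture is well developed. A centered spike is detectable at constant noise, but known efficient algorithms need the noise to vanish as a power of the dimension [1,2]. Lesieur et al. [3] found that a nonzero prior mean creates an easy regime for approximate message passing (AMP) at constant noise. Kadmon and Ganguli [4] derived AMP and its mean-field theory for tensors of arbitrary shape with a different prior in each mode. They found that the easy regime survives when one mode has zero mean. Their formulation allows any rank $r<N$, but their theory keeps $r$ bounded, and their phase diagrams are for $r=1$.

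Later work has treated rank-one matrix-tensor models [5,6] and the limits of low-degree polynomials in rank-one estimation [7,8,9]. The mutual information is known for tensors of bounded rank [10] and for matrices of slowly growing rank [11]. For noiseless symmetric tensors with centered components, low-degree polynomials fail beyond rank $N^{p/2}$ [12]. None of these results says what becomes of the easy regime when the rank grows polynomially.

Here we answer this question for $r=N^\nu\le N$ and known sub-Gaussian priors, by matching a polynomial-time algorithm with a lower bound against low-degree polynomials. Up to its boundary, the easy regime is the rectangle $\Delta<\Delta_c$, $\nu<\nu_c$. Three features are not visible in the rank-one phase diagrams of [4]. First, the regime ends at a rank far below the dimension, however small the constant noise level is. Second, two modes may have zero mean, and the critical exponent then depends on their third moments. Third, the noise threshold differs from that of rank-one AMP.

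The mechanism is a symmetry. The means produce low-rank matrices inside the tensor, and these reveal the span of the factors. However, they are unchanged by a common rotation of the $r$ components. Finding that rotation is a second tensor problem, in dimension $r$, with its own computational threshold. The exponent $1/2$ has a counterpart in independent component analysis, where Auddy and Yuan [13] found that low-degree methods need a sample size quadratic in the dimension.

Our algorithm combines the spectral method of [14,15], tensor rounding from [16,17], and incremental message passing [18]. The lower bound starts from the cumulant method of Schramm and Wein [19]. Applied directly, that method cannot see the rank barrier, because its terms are proportional to those of the easy rank-one problem. The main new step is to expand in randomly rotated factors instead.

## 2 Low rank decomposition at growing rank

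We first define the model and its mean-field equations. The longer proofs are in the appendix.

### 2.1 The spiked tensor model

Fix $p\ge3$, a noise level $\Delta>0$, and dimensions $N_\alpha=n_\alpha N$ with fixed $n_\alpha$ and $\prod_\alpha n_\alpha=1$. As in [4], we observe
$$Y=w+\sqrt\Delta\,G,\qquad w=N^{-\frac{p-1}2}\sum_{\rho=1}^r x_1^\rho\otimes\cdots\otimes x_p^\rho ,$$
where $G$ has independent standard Gaussian entries. The entries $x_{\alpha i}^\rho$ are independent, with fixed sub-Gaussian laws $P_\alpha$ of mean $\mu_\alpha$ and variance $\sigma_\alpha^2>0$. The rank is $r=\lfloor N^\nu\rfloor$ with $0<\nu\le1$. All these parameters are known. Let $k$ be the number of *centered* modes, those with $\mu_\alpha=0$, and list them first.

The unknown part of a factor is $z_\alpha^\rho=x_\alpha^\rho-\mu_\alpha\mathbf 1$. A target that does not depend on the labeling of the components is the centered signal
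$$S=N^{-\frac{p-1}2}\sum_\rho z_1^\rho\otimes\cdots\otimes z_p^\rho .$$

Constants $c,C$ depend only on the fixed parameters. "With high probability" means with probability tending to one. An error $o(1)$ is in Euclidean norm for vectors and in operator norm for matrices.

### 2.2 Marginal tensors

For $A\subset[p]$ with $|A|\ge2$, set
$$\lambda_A=\Delta^{-1/2}\prod_{\alpha\in A}\sigma_\alpha\prod_{\alpha\notin A}\mu_\alpha .$$
Contract each mode $\alpha\notin A$ of $Y$ with $\mathbf 1/\sqrt{N_\alpha}$, project the other modes onto $\mathbf 1^\perp$, and divide by $\sqrt{\Delta N}$. Fill the discarded directions with independent noise. The result is
$$Y_A=\sum_\rho\lambda_A^\rho\bigotimes_{\alpha\in A}a_\alpha^\rho+N^{-1/2}G_A.\tag{1}$$
Here the $G_A$ are independent standard Gaussian tensors, and $a_\alpha^\rho$ is the projection of $z_\alpha^\rho/(\sigma_\alpha\sqrt{N_\alpha})$ onto $\mathbf 1^\perp$. The coefficient $\lambda_A^\rho$ is $\lambda_A$ with each $\mu_\alpha$ replaced by the empirical mean of $x_\alpha^\rho$.

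Let $X_\alpha$ have columns $a_\alpha^\rho$. For $\nu<1$, sub-Gaussian concentration gives, with high probability,
$$X_\alpha^TX_\alpha=I+o(1),\qquad \max_\rho|\lambda_A^\rho-\lambda_A|=o(1).$$

### 2.3 Dynamic mean-field theory

Let $z$ have the standardized law of mode $\alpha$, and let $h=sz+\sqrt s\,g$ with $g$ standard Gaussian. Put $f_\alpha(h,s)=\mathbb E[z\mid h]$ and $\psi_\alpha(s)=\mathbb Ef_\alpha(h,s)^2$. With $\xi(q)=\sum_{|A|\ge2}\lambda_A^2\prod_{\alpha\in A}q_\alpha$, the mean-field equations for one component of (1) are
$$s_\alpha^0=\tau,\qquad q_\alpha^t=\psi_\alpha(s_\alpha^t),\qquad s_\alpha^{t+1}=\tau+\partial_\alpha\xi(q^t)/n_\alpha.\tag{2}$$
The overlaps increase with $t$ and with the seed $\tau>0$. We write $q^*(\Delta)=\lim_{\tau\downarrow0}\lim_{t\to\infty}q^t$.

The linearization of (2) at zero is similar to the symmetric matrix
$$M_{\alpha\beta}=\frac{\lambda_{\alpha\beta}^2}{\sqrt{n_\alpha n_\beta}}\quad(\alpha\ne\beta),\qquad M_{\alpha\alpha}=0 .$$

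## 3 Phase transitions in rank and noise

The two thresholds are
$$\Delta_c=\Delta\,\lambda_{\max}(M),\qquad 
\nu_c=\begin{cases}1/2&\text{if }k=2\text{ and }P_1,P_2\text{ have zero third moment},\\ 2/3&\text{otherwise.}\end{cases}$$
The number $\Delta_c$ does not depend on $\Delta$. It is positive exactly when $k\le2$.

### 3.1 The easy regime

**Theorem 1.** *Let $\Delta<\Delta_c$ and $\nu<\nu_c$. There are a constant $c>0$ and a randomized polynomial-time algorithm returning vectors $\hat z_\alpha^\rho$ and a tensor $\hat S$ with the following property. With high probability, after one relabeling of the components,*
$$\min_{\alpha,\rho}|\cos(\hat z_\alpha^\rho,z_\alpha^\rho)|\ge c\qquad\text{and}\qquad\cos(\hat S,S)\ge c.$$

Up to the critical rank, almost all components can also be refined to the accuracy given by (2).

**Theorem 2.** *Assume in addition that each $f_\alpha(\cdot,s)$ is Lipschitz, as it is for bounded or Gaussian priors. For every $\Delta'\in(\Delta,\Delta_c)$ and $\varepsilon>0$, a randomized polynomial-time algorithm achieves*
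$$\prod_\alpha\cos^2(\hat z_\alpha^\rho,z_\alpha^\rho)\ge\prod_\alpha q_\alpha^*(\Delta')-\varepsilon$$
*for all but $o(r)$ components, after relabeling, with high probability.*

### 3.2 The hard regime

Following [19], define
$$\mathrm{Corr}_D=\sup_F\frac{\mathbb E\langle F(Y),S\rangle}{(\mathbb E\|F(Y)\|^2\;\mathbb E\|S\|^2)^{1/2}},$$
where $F$ ranges over tensor-valued polynomials of degree at most $D$.

**Theorem 3.** *Let $0<\nu\le1$. If $\nu>\nu_c$ or $\Delta>\Delta_c$, there is $\delta>0$ such that $\mathrm{Corr}_D\le N^{-\delta}$ for all $D\le N^\delta$ and all large $N$.*

At small noise, this failure is not caused by a lack of information.

**Proposition 4.** *For $0<\nu\le1$ and $\Delta\le1/2$,*
$$\mathbb E\|S-\mathbb E[S\mid Y]\|^2\le\big(C\Delta\log(1/\Delta)+o(1)\big)\,\mathbb E\|S\|^2,$$
*where $C$ does not depend on $\Delta$.*

*Proof.* Let $T$ be one rank-one term of $w$. Round its factors to the grid $\sqrt\Delta\,\mathbb Z$ to get $T'$. Then $H(T')\le CN\log(1/\Delta)$ and $\mathbb E\|T-T'\|^2\le CN\Delta$. Since the components are independent,
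$$I(w;Y)\le r\,I(T;T+\sqrt\Delta G)\le r\Big(H(T')+\frac{\mathbb E\|T-T'\|^2}{2\Delta}\Big)\le CrN\log\frac1\Delta .$$
The I-MMSE identity $dI/d(1/\Delta)=\mathrm{mmse}/2$ [20] and monotonicity of the error give $\mathbb E\|w-\mathbb E[w\mid Y]\|^2\le2\Delta I(w;Y)$. Now project every mode onto $\mathbf 1^\perp$. The projections of $w$ and $S$ agree, and the projection removes a fraction $O(1/N)$ of $\mathbb E\|S\|^2=rN\prod_\alpha\sigma_\alpha^2$. ∎

## 4 Growing rank compared to rank one

Take a cubic tensor of order three with Gaussian priors $\mathcal N(\mu,1)$. The rank-one recursion of [4] is $m\mapsto\mu^2+m^2/(\Delta+m^2)$. As $\mu\to0$, its high-error fixed point appears at $\Delta\sim4\mu^2$. Our threshold is $\Delta_c=2\mu^2$. The difference comes from the terms with $|A|=1$, which are absent from $\xi$. These marginals are single vectors, and at growing rank they are shared among too many components to help any one of them.

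There is also a phase with no rank-one counterpart. For $\Delta<\Delta_c$ and $\nu_c<\nu<1$, Lemma 5 below still finds subspaces correlated with the spans of the factors. By Theorem 3, low-degree polynomials cannot turn this into an estimate of $S$.

## 5 Summary

For the model of Section 2.1 at rank $N^\nu\le N$, polynomial-time recovery and low-degree hardness meet along the boundary of the rectangle $\Delta<\Delta_c$, $\nu<\nu_c$. We do not treat the boundary itself, and we do not prove that the overlaps $q^*$ are optimal. Theorem 3 concerns polynomial estimators. It is evidence of computational hardness, not a lower bound for all polynomial-time algorithms.

# Appendix

## A The decomposition algorithm

Let $\pi_j>0$ sum to one. By adding suitably correlated Gaussian noise to $Y$, we can simulate copies $w+\sqrt{\Delta/\pi_j}\,G^{(j)}$ with independent $G^{(j)}$. We take a *main* copy with noise level $\Delta'\in(\Delta,\Delta_c)$ and a bounded number of *auxiliary* copies.

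In Appendices A and B, $\lambda_A$ and $M$ refer to the main copy. On an auxiliary copy, $\lambda_A$ is multiplied by a positive constant. Whenever we apply a map of norm at most one to a fresh copy, we add independent noise to restore i.i.d. noise entries. All estimates hold with high probability.

### A.1 Finding the subspaces

Call all modes *active* if $k\le1$, and only modes 1 and 2 if $k=2$. On the active modes $M$ is irreducible, with Perron eigenvalue $\varrho=\Delta_c/\Delta'>1$. It is similar to the matrix $\Gamma$ with zero diagonal and $\Gamma_{\alpha\beta}=\lambda_{\alpha\beta}^2/n_\alpha$.

From the main copy, form the symmetric block matrix over the active modes
$$H_{\alpha\beta}=\frac{\lambda_{\alpha\beta}Y_{\alpha\beta}}{\sqrt{n_\alpha n_\beta}},\qquad H_{\alpha\alpha}=-(\Gamma\mathbf 1)_\alpha I .$$
This matrix was proposed in [14] and analyzed at rank one in [15]. Let $U$ contain its top $r$ eigenvectors, with blocks $U_\alpha$.

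**Lemma 5.** *If $\nu<1$, there are constants $c_\alpha>0$ and a random orthogonal matrix $Q$ such that $U_\alpha^TX_\alpha=c_\alpha Q+o(1)$ for every active $\alpha$.*

*Proof.* At a cost $o(1)$ we may take each $X_\alpha$ to be an isometry. With $X=\bigoplus_\alpha X_\alpha$ we have $H=H_0+X(M\otimes I_r)X^T+o(1)$, where $H_0$ is Gaussian and independent of $X$.

We use two standard facts. They follow from Lehner's formula [21] and the comparison of the spectrum and resolvent of a Gaussian matrix with those of its free model [22].

- For every positive vector $g$, $\lambda_{\max}(H_0)\le\max_\alpha\{1/g_\alpha+(\Gamma(g-\mathbf 1))_\alpha\}+o(1)$.
- For real $E$ above such a bound, the normalized block traces of $\mathcal G=(E-H_0)^{-1}$ and $\mathcal G^2$ converge to $g_\alpha(E)>0$ and $-g_\alpha'(E)>0$, where $1/g_\alpha=E+(\Gamma(\mathbf 1-g))_\alpha$.

In the first fact take $g=\mathbf 1-\epsilon v$, with $v$ the Perron vector of $\Gamma$. The terms in the maximum are $1-\epsilon(\varrho-1)v_\alpha+O(\epsilon^2)<1$. So the second fact applies near $E=1$ and above it.

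At $E=1$ it gives $\mathbf 1-g=\mathrm{diag}(g)\Gamma(\mathbf 1-g)$. If $g(1)=\mathbf 1$, differentiating in $E$ would give $-g'=\mathbf 1+\Gamma(-g')$. Pairing with the left Perron vector shows that this contradicts $\varrho>1$. Hence $\mathrm{diag}(g(1))M$ has eigenvalue one. Since $g(E)$ decreases strictly to zero, there are $E_*\ge1$ and a positive Perron vector $\varphi$ with $\mathrm{diag}(g(E_*))M\varphi=\varphi$.

The law of $H_0$ is invariant under block-diagonal rotations. Concentration on spheres and a net of size $e^{O(r)}=e^{o(N)}$ therefore give
$$X^T\mathcal GX=\mathrm{diag}(g)\otimes I+o(1),\qquad X^T\mathcal G^2X=\mathrm{diag}(-g')\otimes I+o(1).$$
The number of eigenvalues of $H_0+X(M\otimes I)X^T$ above $E$ equals the number of eigenvalues of $X^T\mathcal GX(M\otimes I)$ above one. Because the Perron eigenvalue is simple, this number is $r$ for a fixed $E$ slightly below $E_*$.

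Finally, $\tilde U=\mathcal G(E_*)X(M\varphi\otimes I)$ satisfies
$$(H-E_*)\tilde U=o(1),\qquad \tilde U^T\tilde U=c^2I+o(1),\qquad X^T\tilde U=\varphi\otimes I+o(1).$$
Thus $U=\tilde UQ^T/c+o(1)$ for an orthogonal $Q$, and $c_\alpha=\varphi_\alpha/c$. ∎

### A.2 Finding the rotation

Let $Q_\rho$ be the columns of $Q$, and let $P=\sum_\rho(Q_\rho\otimes Q_\rho)(Q_\rho\otimes Q_\rho)^T$. We estimate $P$ by a sum of Kronecker products of slices, a device from [2].

**Lemma 6.** *If $\nu<\nu_c$, we can compute an $r^2\times r^2$ matrix $K$ with $K=cP+o(1)$ for a constant $c>0$.*

*Proof.* **Case 1: $k\le1$, or $k=2$ and $\nu<1/2$.** On an auxiliary copy of $Y_{123}$, apply $U_\alpha^T$ in each active mode. The third mode now has dimension $d=r$ if $k\le1$, and $d=N_3$ if $k=2$. The slices along it are
$$R_j=\sum_\rho u_{\rho j}\,v_\rho w_\rho^T+N^{-1/2}G_j,\qquad j\le d.$$
Here $V=[v_\rho]=c_1Q+o(1)$ and $W=[w_\rho]=c_2Q+o(1)$. The $u_\rho$ have Gram matrix $cI+o(1)$, with $c>0$ because $\lambda_{123}\ne0$. A second copy gives slices $R_j'$. Set $K=\sum_jR_j\otimes R_j'$.

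The signal term is $(V\otimes V)\,\mathrm{diag}(\langle u_\rho,u_\sigma\rangle)\,(W\otimes W)^T$, which is a positive multiple of $P$ up to $o(1)$.

One cross term is $N^{-1/2}\sum_\rho v_\rho w_\rho^T\otimes\sum_ju_{\rho j}G_j'$. After factoring out $V\otimes I$ and $W\otimes I$ it is block diagonal, so its norm is $O(\sqrt{r/N})$. The other cross term is bounded in the same way.

Given the $G_j'$, the sum $\sum_jG_j\otimes G_j'$ is a Gaussian matrix series with matrix variance $O(r^2d)$. By the tail bound for such series [23], the pure noise term has norm $O(r\sqrt{d\log N}/N)$. This is $o(1)$ in both situations.

**Case 2: $k=2$ and, say, $P_1$ has third moment $\kappa_3\ne0$.** Before applying Lemma 5, set aside $2n$ indices of mode 1, with $n$ a small constant multiple of $N$. By continuity, the remaining tensor is still below its noise threshold.

For each reserved index $i$, take the corresponding slice of an auxiliary copy. Contract the modes $\gamma\ge3$ with $\mathbf 1/\sqrt{N_\gamma}$, project mode 2 onto $\mathbf 1^\perp$, and apply $U_2^T$. This gives
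$$y_i=\sum_\rho x_{1i}^\rho v_\rho+g_i,\qquad [v_\rho]=cQ+o(1),\quad c\ne0,$$
where $g_i$ is Gaussian with bounded covariance. Given the unreserved factors and data, the $y_i$ are i.i.d. and sub-Gaussian.

Let $R(y)=n^{-1}\sum_{i\le n}\langle y,y_i\rangle y_iy_i^T$, and define $R'$ from the other $n$ vectors. Both have mean $T(y)=\kappa_3\sum_\rho\langle y,v_\rho\rangle v_\rho v_\rho^T$. Set
$$K=\sum_jR(e_j)\otimes R'(e_j)=n^{-1}\sum_{i\le n}y_iy_i^T\otimes R'(y_i).$$

Write $\prec$ for a bound up to powers of $\log N$ that fails with probability $N^{-\omega(1)}$. Suppose $B$ is a linear matrix-valued map with $\|B(y_i)\|\prec b$. After truncation, $y_iy_i^T\otimes B(y_i)$ has norm $\prec rb$ and matrix variance $\prec rb^2$. By the matrix Bernstein inequality [23], the average of these matrices deviates from its mean by $\prec b\sqrt{r/N}$.

With scalar $B$, this gives $\|R'(y)-T(y)\|\prec|y|\sqrt{r/N}$ for each fixed $y$. Hence $\|R'(y_i)\|\prec1+r/\sqrt N$ for $i\le n$. With $B=R'$, it gives
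$$\Big\|K-\kappa_3\sum_\rho v_\rho v_\rho^T\otimes R'(v_\rho)\Big\|\prec\sqrt{r/N}+r^{3/2}/N .$$
Also $R'(v_\rho)=\kappa_3c^2v_\rho v_\rho^T+o(1)$ uniformly in $\rho$. The same block-diagonal factorization now gives $K=\kappa_3^2c^6P+o(1)$. ∎

The next step is the rounding argument of [16,17], which we include for completeness.

**Lemma 7.** *From $K$ we can compute all the $Q_\rho$ in randomized polynomial time, up to order, signs and a uniform error $o(1)$.*

*Proof.* Consider the symmetric 4-tensors whose $r\times r^3$ flattening has norm at most one. By semidefinite programming, find one such tensor $K'$ that is closest to $K/\|K\|$ in operator norm, up to $o(1)$. Since $P$ is feasible, $K'=P+o(1)$.

View $K'$ as a linear map on $r\times r$ matrices. For every unit vector $b$,
$$K'(bb^T)=\sum_\sigma\langle b,Q_\sigma\rangle^2Q_\sigma Q_\sigma^T+o(1).\tag{3}$$
In one trial, draw a standard Gaussian matrix $Z$ and let $b$ be the top eigenvector of $K'(Z)$. If the top eigenvalue of $K'(bb^T)$ exceeds $0.8$, output its eigenvector. By (3), every output is within $o(1)$ of some $\pm Q_\sigma$.

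Fix $\rho$ and decompose $Z=\gamma Q_\rho Q_\rho^T+Z^\perp$ into independent parts. Jensen's inequality and the flattening constraint give $\mathbb E\|K'(Z^\perp)\|\le\mathbb E\|K'(Z)\|\le\sqrt{2\log2r}$ [23]. So with probability at least $r^{-C}$, both $\gamma\ge100\sqrt{\log2r}$ and $\|K'(Z^\perp)\|\le3\sqrt{\log2r}$. Then $\langle b,Q_\rho\rangle^2\ge0.9$, and the trial finds $Q_\rho$. Polynomially many trials find every column, and we discard near-duplicates. ∎

### A.3 Proof of Theorem 1

Let $\hat Q_\rho$ be the estimate of $Q_\rho$, and let $b=U_2\hat Q_\rho$. Then $|b|\le1$ and $X_2^Tb=\pm c_2e_\rho+o(1)$. Using a fresh auxiliary copy for each mode, compute
$$y_1^\rho=Y_{12}(\cdot,b),\qquad y_2^\rho=Y_{12}(\bar y,\cdot),\qquad y_\gamma^\rho=Y_{12\gamma}(\bar y,b,\cdot)\quad(\gamma\ge3),$$
where $\bar y=y_1^\rho/|y_1^\rho|$. The coefficients $\lambda_{12}$ and $\lambda_{12\gamma}$ are nonzero. Fresh noise has projection $o(1)$ on the span of $X_1$, so $X_1^T\bar y=\pm ce_\rho+o(1)$. It follows from (1) that, uniformly in $\rho$,
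$$y_\alpha^\rho=\pm\big(c_\alpha'a_\alpha^\rho+N^{-1/2}g_\alpha^\rho\big)+o(1).\tag{4}$$
The $c_\alpha'$ are positive constants. For each $\rho$, the $g_\alpha^\rho$ are standard Gaussian vectors, independent of one another, of the factors and of the main copy. Taking $\hat z_\alpha^\rho=y_\alpha^\rho$ proves the first claim.

Let $\hat S$ be the projection of a fresh $Y_{[p]}$ onto $\mathbb R^{N_1}\otimes\mathrm{span}_\rho(y_2^\rho\otimes\cdots\otimes y_p^\rho)$. The projected noise has squared norm $O(r)$. Let $S_0=\sum_\rho\bigotimes_\alpha a_\alpha^\rho$. Since $X_1$ is nearly an isometry, $\|S_0\|^2\sim r$, and by (4) the projection of $S_0$ has squared norm at least $cr$. Its inner product with the noise is $o(1)$. Hence $\cos(\hat S,S_0)$ is bounded below by a positive constant, while $\cos(S_0,S)\to1$. ∎

## B State evolution

We prove Theorem 2 by Gaussian conditioning [24], applied to an incremental iteration in the spirit of [18].

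Fix $\rho$ and drop it from the notation. With the correct signs, rescaling (4) and adding noise gives
$$h_\alpha^0=\tau\sqrt{N_\alpha}\,a_\alpha+\sqrt\tau\,g_\alpha+o(\sqrt N)$$
for a small constant $\tau>0$. On the main copy, define
$$\Phi_\alpha(u)=\frac N{\sqrt{N_\alpha}}\sum_{A\ni\alpha,\ |A|\ge2}\lambda_AY_A\big(\cdot,(u_\beta)_{\beta\in A\setminus\alpha}\big).$$
With $u^{-1}=0$ and $q^{-1}=0$, iterate
$$u_\alpha^t=\frac{f_\alpha(h_\alpha^t,s_\alpha^t)}{\sqrt{N_\alpha}},\qquad \Pi_\alpha^t=\sum_{l=0}^t\frac{(u_\alpha^l-u_\alpha^{l-1})(u_\alpha^l-u_\alpha^{l-1})^T}{q_\alpha^l-q_\alpha^{l-1}},$$
$$h_\alpha^{t+1}=h_\alpha^t+(I-\Pi_\alpha^t)\big[\Phi_\alpha(u^t)-\Phi_\alpha(u^{t-1})\big]+(s_\alpha^{t+1}-s_\alpha^t)\sqrt{N_\alpha}\,u_\alpha^t .$$
The denominators are positive because (2) is strictly increasing. We stop at a fixed $t$ for which $\prod_\alpha q_\alpha^t>\prod_\alpha q_\alpha^*(\Delta')-\varepsilon$.

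**The ideal run.** Delete the other components, replace $\lambda_A^\rho$ by $\lambda_A$, and remove the error in $h^0$. We claim that the empirical law of the coordinates of $(\sqrt{N_\alpha}a_\alpha,h_\alpha^0,\dots,h_\alpha^t)$ converges, with second moments, to that of $(z,(s_\alpha^lz+B(s_\alpha^l))_{l\le t})$. Here $B$ is a Brownian motion independent of $z$. The claim is clear for $t=0$.

Assume it up to time $t$. Posterior means form a martingale, so for $l,l'\le t$,
$$\langle u_\alpha^l,u_\alpha^{l'}\rangle\to q_\alpha^{\min(l,l')},\qquad\langle u_\alpha^l,a_\alpha\rangle\to q_\alpha^l .$$
Hence $\Pi_\alpha^t$ is within $o(1)$ of the projection onto $\mathcal E_\alpha^t=\mathrm{span}(u_\alpha^0,\dots,u_\alpha^t)$, and $\Pi_\alpha^ta_\alpha=u_\alpha^t+o(1)$. The signal in $\Phi$ and the last term of the update therefore add up to $(s_\alpha^{t+1}-s_\alpha^t)\sqrt{N_\alpha}\,a_\alpha+o(\sqrt N)$.

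The noise part of the increment is
$$(I-\Pi_\alpha^t)\sum_A\frac{\lambda_A}{\sqrt{n_\alpha}}G_A(\cdot,d_A),\qquad d_A=\bigotimes_{\beta\in A\setminus\alpha}u_\beta^t-\bigotimes_{\beta\in A\setminus\alpha}u_\beta^{t-1}.$$
The projection of $d_A$ onto $\bigotimes_\beta\mathcal E_\beta^{t-1}$ is $o(1)$. We may remove it at a cost $o(\sqrt N)$, because $G_A$ has injective norm $O(\sqrt N)$.

The past depends on $G_A$ only through its restriction to $\sum_\beta\mathbb R^{N_\beta}\otimes\bigotimes_{\gamma\ne\beta}\mathcal E_\gamma^{t-1}$. This space is now orthogonal to $(\mathcal E_\alpha^t)^\perp\otimes d_A$. So, up to $o(\sqrt N)$, the noise part is a fresh isotropic Gaussian vector. Its coordinate variance is $\sum_A\lambda_A^2|d_A|^2/n_\alpha\to s_\alpha^{t+1}-s_\alpha^t$. This proves the claim, and in particular $\cos^2(u_\alpha^t,a_\alpha)\to q_\alpha^t$.

**The actual run.** The ideal iterates are bounded and independent of the other components. Hence $\sum_{\sigma\ne\rho}\langle a_\beta^\sigma,u_\beta^l\rangle^2=O(r/N)$ in probability. Every term of $\Phi$ contains at least one contraction, so the other components change $\Phi(u^l)$ by $o(\sqrt N)$.

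The tensors $Y_A$ have bounded injective norm. Each step is therefore Lipschitz on bounded sets in the variables $u$ and $h/\sqrt N$. By induction, the actual and ideal $u^t$ differ by $o(1)$. This comparison holds for each of the $2^p$ choices of signs in $h^0$.

**The signs.** Run all $2^p$ choices, and discard those with $|u_\alpha^t|^2<q_\alpha^t/2$ for some $\alpha$. Evaluate a fresh $Y_{[p]}$ at the normalized outputs, and keep the run with the largest absolute value. That value is $c\prod_\alpha|\cos(u_\alpha^t,a_\alpha)|+o(1)$, so the selected run is asymptotically at least as good as the correct one.

Each component thus succeeds with probability $1-o(1)$, uniformly in $\rho$. Markov's inequality completes the proof. ∎

## C Cumulant expansion for polynomial estimators

We now prepare the proof of Theorem 3. Let $1\le D\le N^\delta$ with $\delta<\nu$, and put $\Lambda=D\log N$. Norms of tensors of cumulants or derivatives are Euclidean.

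### C.1 Removing the vector marginals

A *row* is a pair $v=(\alpha,i)$. We write $x_v^\rho=m_v+\zeta_v^\rho$ in one of two ways.

**(I)** Condition on the multiset $\{x_v^\rho\}_{\rho\le r}$ of every row, and let $m_v$ be its mean. The $\zeta_v\in\mathbb R^r$ are then independent, uniformly permuted fixed vectors orthogonal to $\mathbf 1$. They have mean zero and covariance $\varsigma_v\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^T/r$.

**(II)** Do not condition, and take $m_v=\mu_\alpha$, $\varsigma_v=\sigma_\alpha^2$ and $\Pi=I$. We use this only in Appendix D, when $\nu_c=1/2$.

In both cases
$$w=\sum_{A\subset[p]}\iota_AW_A,\qquad W_A=N^{-\frac{|A|-1}2}\sum_\rho\bigotimes_{\alpha\in A}\zeta_\alpha^\rho,$$
where $\iota_A$ inserts $m_\alpha/\sqrt N$ in each mode $\alpha\notin A$. The term $A=\emptyset$ is constant. In (I), $W_A=0$ when $|A|=1$. In (II), only sets $A\supset\{1,2\}$ contribute.

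In (II), $S=W_{[p]}$. In (I), $\mathbb E\|S-W_{[p]}\|^2=O(N)$, which is a fraction $O(1/r)$ of $\mathbb E\|S\|^2$. To see this, expand $z=\zeta+(m-\mu)$. Each factor $m_v-\mu_\alpha$ has variance $O(1/r)$. The sum $\sum_\rho\prod_{\alpha\in A}\zeta_{\alpha i_\alpha}^\rho$ has second moment $O(r)$ for nonempty $A$, and equals $r$ for empty $A$.

Except with probability $N^{-\omega(1)}$, the multisets satisfy
$$|x_v^\rho|\le\log N,\qquad|m_v-\mu_\alpha|+|\varsigma_v-\sigma_\alpha^2|\le r^{-1/4}\qquad\text{for all }v,\rho .$$
The exceptional event is negligible by Cauchy–Schwarz. In (I) we fix such multisets, and all expectations below are conditional on them. It suffices to prove, for some $c>0$ and all small $\delta$,
$$\mathbb E\langle F(Y),W_{[p]}\rangle\le N^{-c}\sqrt{rN}\,(\mathbb E\|F(Y)\|^2)^{1/2}.\tag{5}$$

### C.2 Two identities

Let $\phi(w)=\mathbb E_GF(w+\sqrt\Delta G)$. The Hermite expansion gives
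$$\sum_d\frac{\Delta^d}{d!}\|\nabla^d\phi(w)\|^2=\mathbb E_G\|F(w+\sqrt\Delta G)\|^2.\tag{6}$$
Write $\kappa$ for joint cumulants. For a random variable $s$ and a random vector $Z$ with all moments, and a polynomial $f$,
$$\mathbb E[sf(Z)]=\sum_{d\ge0}\frac1{d!}\big\langle\kappa(s,\underbrace{Z,\dots,Z}_d),\ \mathbb E\nabla^df(Z)\big\rangle.\tag{7}$$
Indeed, for the formal series $f=e^{t\cdot Z}$ this is the expansion of $\mathbb E[se^{t\cdot Z}]/\mathbb Ee^{t\cdot Z}$ in cumulants. Taking $Z=w$ gives the bound of [19], but other choices of $Z$ are allowed.

### C.3 Cumulants of column sums

Let $r'$ be the rank of $\Pi$, and let $B$ be an $r\times r'$ isometry onto its range. Set $O=B\tilde O$, where $\tilde O$ is an independent Haar orthogonal matrix. Then $OO^T=\Pi$ and $O^T\Pi O=I$.

Call $\zeta_v^\rho$ and $\sqrt r\,O_{\rho s}$ *letters at position $\rho$*. A *column sum* is the sum over $\rho$ of a product of letters at position $\rho$, with fixed labels $v$ and $s$. The next lemma says that column sums have cumulants as small as if the positions were independent. Related estimates are known for permutations [25,26] and for Haar matrices [27].

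**Lemma 8.** *If column sums $T_0,\dots,T_d$ contain $L=O(D)$ letters in total, then $|\kappa(T_0,\dots,T_d)|\le r\Lambda^{CL}$.*

*Proof.* We first show that $n\le L$ single letters, occupying $\ell$ distinct positions, satisfy
$$|\kappa|\le\Lambda^{Cn}r^{1-\ell}.\tag{8}$$
By independence, we may assume that they all come from one row or all from $O$. For a row in (II), the cumulant vanishes unless $\ell=1$, and (8) follows from sub-Gaussian moment bounds.

For the other cases we use the product rule, in which $\mathcal R$ is a list of variables:
$$\kappa(XY,\mathcal R)=\kappa(X,Y,\mathcal R)+\sum_{\mathcal R'\sqcup\mathcal R''=\mathcal R}\kappa(X,\mathcal R')\,\kappa(Y,\mathcal R'').\tag{9}$$
For a nonnegative sequence with $b_1=1$, put $\Sigma_n=\sum_{l=1}^{n-1}\binom{n-2}{l-1}b_lb_{n-l}$. If $b_n\le4L\Sigma_n$ for $2\le n\le L$, induction gives $b_n\le(4L)^{n-1}(n-1)!$.

*A row in (I).* Let $b_n$ be the supremum of $r^{\ell-1}|\kappa(f_1(\zeta^{\rho_1}),\dots,f_n(\zeta^{\rho_n}))|$ over positions and over functions bounded by one.

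If two positions coincide, apply (9) to those two variables. The two factors in each product share a position, so the normalized cumulant is at most $b_{n-1}+\Sigma_n\le2\Sigma_n$.

If all positions differ, use that $\sum_\rho f_1(\zeta^\rho)$ is constant. Thus $r-n+1$ times the cumulant is minus a sum of $n-1$ cumulants, each with a repeated position and $\ell=n-1$. So $b_n\le4n\Sigma_n$. Since $|\zeta_v^\rho|\le2\log N$, (8) follows.

*The matrix $O$.* Odd cumulants vanish. For $n=2m$, let $C_n$ be the largest absolute cumulant of $n$ entries of $\tilde O$ in which every row index and every column index that occurs does so exactly twice. Put $C_n=0$ for odd $n$. By left and right orthogonal invariance,
$$\kappa(\tilde O_{u_1s_1},\dots,\tilde O_{u_ns_n})=\sum_{\sigma,\pi}C(\sigma,\pi)\,\delta_\sigma(u)\,\delta_\pi(s),\qquad|C(\sigma,\pi)|\le C_n.\tag{10}$$
Here $\sigma,\pi$ are pairings, and $\delta_\sigma$ requires paired indices to be equal.

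Take a cumulant attaining $C_n$, with $n\ge4$, and two of its entries $\tilde O_{us},\tilde O_{ut}$ in the same row. Sum (9) over $u$. The left side vanishes, because $\sum_u\tilde O_{us}\tilde O_{ut}$ is constant.

Each of the $r'-m+1$ values of $u$ unused by the other entries gives the original cumulant, and its product terms vanish by parity. For the other $m-1$ values, the first term is at most $3C_n$ by (10). In a nonzero product, every index occurs exactly twice within each factor that contains it. Therefore
$$(r'-m+1)C_n\le(m-1)\Big(3C_n+\sum_l\tbinom{n-2}{l-1}C_lC_{n-l}\Big).$$
Set $b_1=1$ and $b_n=r'^{\,n-1}C_n$ for $n\ge2$. Then $b_2=1$ and $b_n\le n\Sigma_n$, so $C_n\le\Lambda^{Cn}r^{1-n}$.

Passing to $O$ replaces $\delta_\sigma(u)$ in (10) by $\prod_{\{a,b\}\in\sigma}\Pi_{\rho_a\rho_b}$. At least $\ell-m$ of these factors are off-diagonal, and each such factor has size at most $1/r$. Multiplying by $r^m$ gives (8).

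*Column sums.* Fix the position in each $T_l$, with $\ell$ distinct positions in all. The Leonov–Shiryaev formula [28] writes the cumulant of the products as a sum of products of cumulants of letters. The sum has at most $L^L$ terms, indexed by the partitions of the letters whose blocks connect all the $T_l$.

If the blocks occupy $\ell_1,\ell_2,\dots$ positions, connectedness gives $\sum_j(\ell_j-1)\ge\ell-1$. So the cumulant is at most $\Lambda^{CL}r^{1-\ell}$. There are at most $L^Lr^\ell$ such choices of positions, and summing proves the lemma. ∎

## D The barrier in rank

Assume $\nu>\nu_c$. If $\nu_c=2/3$, use (I) and call every mode *rotated*. If $\nu_c=1/2$, use (II) and call modes 1 and 2 rotated. Put
$$b_0=2/\nu_c\in\{3,4\},\qquad\eta=N^{1/b_0}/\sqrt r .$$
The assumption $\nu>\nu_c$ says that $\eta$ decays as a power of $N$.

For a rotated mode, let $V_\alpha=\zeta_\alpha O$, where $\zeta_\alpha$ is the $N_\alpha\times r$ matrix of rows. Then $W_{\alpha\beta}=V_\alpha V_\beta^T/\sqrt N$. So $w$ is a quadratic function of the vector $Z$ consisting of the $V_\alpha$ and the contributing $W_A$ with $|A|\ge3$.

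Apply (7) entrywise to $f(Z)=\phi(w(Z))$. With $K_d=\kappa(W_{[p]},Z,\dots,Z)$, and since $\mathbb EW_{[p]}=0$,
$$\mathbb E\langle F,W_{[p]}\rangle\le\sum_{d=1}^{2D}\|K_d\|\,\|\mathbb E\nabla^df\|.\tag{11}$$

**The derivatives.** The first derivative of $w(Z)$ has operator norm at most $CJ$, where $J=1+\max_\alpha\|\zeta_\alpha\|_{\rm op}/\sqrt N$. The second derivative, as a linear map on the tensor square, is a sum of partial traces divided by $\sqrt N$. Its norm is at most $C\sqrt{r/N}\le C$. The chain rule has at most $d!$ terms, so
$$\|\nabla^df\|\le d!\,(CJ)^d\max_{e\le d}\|\nabla^e\phi(w)\| .$$
We also have $\mathbb EJ^{2d}\le\Lambda^{Cd}$. In (II) this is the usual sub-Gaussian norm bound. In (I) it follows from the matrix Chernoff bound [23] for $\sum_v\zeta_v\zeta_v^T$, whose mean has norm $O(N)$ and whose terms have norm at most $4r\log^2N$. By (6) and Cauchy–Schwarz,
$$\|\mathbb E\nabla^df\|\le\Lambda^{Cd}(\mathbb E\|F\|^2)^{1/2}.\tag{12}$$

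**Which cumulants vanish.** Consider an entry of $K_d$ involving $j$ entries of the $V_\alpha$. Besides the target, it involves $e=d-j$ entries of the $W_A$. It vanishes unless the following three conditions hold.

1. Every column label $s$ occurs an even number of times. This is because the columns of $O$ may change sign independently.
2. No row occurs exactly once. This is because the rows are independent and centered.
3. A row that occurs only in entries of $V$ occurs at least $b_0$ times.

For the third condition, fix $O$ and the other rows. The first two moments of $O^T\zeta_v$ are $0$ and $\varsigma_vI$, and in (II) its third moments are zero. These values are constants. So if the row occurs fewer than $b_0$ times, all mixed moments of its entries with the remaining variables factorize, and the cumulant is zero. This is the step at which the rotation removes the information carried by the matrices.

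**Counting the remaining entries.** By Lemma 8, the square of an entry is at most $\Lambda^{Cd}r^{2-j}\prod_AN^{1-|A|}$, where the product runs over the $e+1$ entries of type $W$. There are at most $j^jr^{j/2}$ admissible choices of column labels. There are at most $\Lambda^{Cd}$ choices for the types of the variables and the pattern of equal rows.

Fix these types and this pattern. Suppose row $v$ occurs $a_v$ times in entries of type $W$ and $b_v$ times in entries of $V$. The contribution to $\|K_d\|^2$ is at most
$$\Lambda^{Cd}\,r^2\prod_AN^{1-|A|}\prod_vNr^{-b_v/2}.\tag{13}$$
Let $\chi_\alpha=N/\sqrt r$ for a rotated mode, and $\chi_\alpha=\sqrt N$ otherwise. Note that $\chi_\alpha\ge\sqrt N$ and $r^{-1/2}\le\eta$. Conditions 2 and 3 give, for a row of mode $\alpha$,
$$Nr^{-b_v/2}\le\begin{cases}\eta^{b_v}&a_v=0,\\ \chi_\alpha\,\eta^{b_v-1}&a_v=1,\\ \chi_\alpha^{a_v}\,\eta^{b_v}&a_v\ge2.\end{cases}$$
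Each entry of $W_A$ thus carries the weight $\omega_A=N^{1-|A|}\prod_{\alpha\in A}\chi_\alpha$. Since $|A|\ge3$,
$$\omega_A=Nr^{-|A|/2}\le\eta^3\ \text{ in (I)},\qquad\omega_A=N^{2-|A|/2}/r\le\eta^2\ \text{ in (II)}.$$
In both cases $r^2\omega_{[p]}\le rN\cdot r^{-1/2}$.

Let $j'\ge0$ be $j$ minus the number of rows with $a_v=1$. Then (13) is at most $\Lambda^{Cd}r^2\omega_{[p]}\eta^{e+j'}$. At most $p(e+1)$ rows have $a_v=1$, so $d\le(p+1)(e+j')+p$. Therefore
$$\|K_d\|^2\le\Lambda^{Cd}\;rN\;r^{-1/2}\;\eta^{(d-p)_+/(p+1)}.$$
Insert this and (12) into (11). For small $\delta$ the terms with $d>p$ decay geometrically. The sum is at most $\Lambda^Cr^{-1/4}\sqrt{rN}\,(\mathbb E\|F\|^2)^{1/2}$, which proves (5). ∎

## E The barrier in noise

Assume $\Delta>\Delta_c$ and use (I). Let $W=(W_A)_{|A|\ge2}$ and $\iota W=\sum_A\iota_AW_A$. Now put $K_d=\kappa(W_{[p]},W,\dots,W)$. By (7) with $Z=w$, (6) and Cauchy–Schwarz, it suffices to show
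$$\Xi:=\sum_{d=1}^D\frac{\|(I\otimes\iota^{\otimes d})K_d\|^2}{d!\,\Delta^d}\le\Lambda^Cr^2N^{-1/2}.\tag{14}$$
Since $r\le N$, this implies (5).

**Separating the marginals.** Let $\gamma_A=\prod_{\alpha\notin A}n_\alpha\mu_\alpha^2$, so that $\|\iota_A\|^2=\gamma_A+o(1)$. Let $\mathcal C_\alpha$ contract mode $\alpha$ with $m_\alpha/\sqrt N$. If $\alpha\in A\setminus A'$, then $|\langle\iota_AT,\iota_{A'}T'\rangle|\le C\|\mathcal C_\alpha T\|\,\|T'\|$. Hence, for any fixed $\epsilon>0$,
$$\iota^T\iota\preceq\bigoplus_A\Big((\gamma_A+\epsilon)I+C_\epsilon\sum_{\alpha\in A}\mathcal C_\alpha^T\mathcal C_\alpha\Big).$$
Take the $d$-th tensor power and expand it. Consider a term with $t$ contractions, and fix the uncontracted indices of $K_d$. Every row must occur at least twice, so at most $(CD\sqrt N)^t$ values of the contracted indices give a nonzero entry. Each has squared coefficient at most $(C/N)^t$. By Cauchy–Schwarz, each contraction therefore costs a factor $CD/\sqrt N=o(1)$.

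Call a set $e$ of at least two rows from distinct modes an *edge*. Let $A(e)$ be its set of modes, and let $T_e=\sum_\rho\prod_{v\in e}\zeta_v^\rho$. We have shown that
$$\Xi\le\sum_{e_0}\ \sum_{\{e_1,\dots,e_d\}}N^{1-p}\,\kappa(T_{e_0},\dots,T_{e_d})^2\prod_{l=1}^d\frac{\gamma_{A(e_l)}+2\epsilon}{\Delta N^{|e_l|-1}}.$$
Here $|e_0|=p$, and the second sum is over multisets with $1\le d\le D$. A term vanishes unless its hypergraph is connected and all its degrees are at least two.

**Summing over chains.** Call an edge *large* if it has at least three rows. The *core* consists of the rows that lie in a large edge or have degree at least three. By connectedness, the edges of size two form chains whose ends are in the core and whose interior rows have degree two.

An interior row $v$ with neighbors $a,b$ can be integrated out exactly. The product terms in (9) vanish, and $T_{av}T_{vb}$ has mean $\varsigma_vT_{ab}$ given the other rows. Here $T_{ab}=\langle\zeta_a,\zeta_b\rangle$, even when $a$ and $b$ share a mode or coincide. Thus
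$$\kappa(T_{av},T_{vb},\mathcal R)=\varsigma_v\,\kappa(T_{ab},\mathcal R).$$
Each chain reduces in this way to one column sum.

Fix the ends of a chain. Sum its edge weights and its factors $\varsigma_v^2$ over all lengths and all interior rows. The result is at most $(C/N)\sum_{l\ge0}\|M_\epsilon\|^l$, where $M_\epsilon$ has zero diagonal and
$$(M_\epsilon)_{\alpha\beta}=\sqrt{n_\alpha n_\beta}\,(\sigma_\alpha^2+\epsilon)(\sigma_\beta^2+\epsilon)(\gamma_{\alpha\beta}+2\epsilon)/\Delta .$$
As $\epsilon\to0$, this tends to $M$, whose norm is $\Delta_c/\Delta<1$. So for small $\epsilon$ each chain contributes at most $C/N$.

**Summing over cores.** Suppose the core has $R$ rows, $\ell$ chains, and $n$ large edges of total size $h$, counting $e_0$. Its total power of $N$ is $N^{-y}$, where
$$y=h-n+\ell-R=\frac x2+\Big(\frac h2-n\Big),\qquad x=h+2\ell-2R=\sum_{v\in\text{core}}(\deg v-2).$$
Large edges have at least three rows, so $h\le6(h/2-n)$ and $y\ge1/2$. A core row lying in no large edge has degree at least three, so $R\le h+x$. The reduced cumulant therefore has
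$$h+2\ell=2R+x\le2h+3x\le12y$$
letters. By Lemma 8 its square is at most $r^2\Lambda^{Cy}$. The number of core shapes with a given $y$ is also at most $\Lambda^{Cy}$. Hence
$$\Xi\le r^2\sum_{y\in\{1/2,\,1,\,3/2,\dots\}}(\Lambda^C/N)^y .$$
For small $\delta$ this gives (14), and completes the proof of Theorem 3. ∎
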